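\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bTh}{\mathbf{\Theta}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.} }
\newcommand{\epf}{\hspace*{\fill}$\Diamond$}

\begin{document}
\title{Identification of Bandlimited Time-Varying Parameters\\ with Slow and Non-uniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how slowly the output of a continuous-time system may be sampled when its parameters vary with time. The plant has one output, is rational in its state, parameters and input, and operates in a uniformly stable steady state under a multisine. Stable impulse-free descriptor systems with a linear fractional structure are the main example. The parameters are bounded and bandlimited, with total Nyquist--Landau rate $\nu$, and need not vary slowly. The output is in general not bandlimited. It is proved that every separated sampling pattern of lower density $\rho$ has an arbitrarily small perturbation, independent of the plant and the input, with the following property. Whenever $\rho>2\nu$, the samples distinguish all parameter trajectories that the continuous output distinguishes, and Lipschitz stable recovery from the continuous output implies Lipschitz stable recovery from the samples. For recovering one trajectory that is a multisine, or is fixed before the perturbation is chosen, $\rho>\nu$ suffices. Neither threshold can be lowered for stable recovery. The results are existence statements, and give neither explicit constants nor an efficient algorithm.
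\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} many chemical, biological and networked systems, the output can be measured only rarely and at irregular instants. For constant parameters this is no obstacle in principle. Huang et al.\ \cite{hfzw} identify a transfer function from slow and non-uniform samples of its response to a multisine. Zhou \cite{zhou} treats descriptor systems whose matrices depend on the parameters through a linear fractional transformation (LFT). He shows that the steady-state response depends on finitely many values of the transfer function matrix (TFM), so that the Nyquist frequency of the plant can be ignored, and he asks for conditions on the sampling instants that guarantee an accurate estimate. Quadratic-bilinear networks under slow uniform sampling are studied in \cite{zl}. More generally, $2r+1$ generic experiments suffice for an analytic model with $r$ constant parameters \cite{sontag}. Recent results on identification from one experiment can be found in \cite{bhot}.

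A slowly sampled experiment lasts long, however, and physical parameters drift while it runs. The unknown is then a function of time, and some minimal sampling rate must reappear. One would like this rate to be set by the parameters alone, with no contribution from the plant or the probing signal.

Classical sampling theory does not settle this question. Beurling \cite{beurling} and Landau \cite{landau} relate stable sampling to the measure of the spectrum of the sampled signal. Olevskii and Ulanovskii \cite{ou} construct perturbed lattices that work for all compact spectra below the critical measure. But a varying parameter in a feedback loop multiplies its own past effects, so the output usually has an unbounded spectrum. Results on time-varying channels, such as \cite{bge,vab}, concern superpositions of delays and Doppler shifts and do not cover this dependence. Results are available for memoryless distortions. An invertible distortion costs no extra samples \cite{zhu}, and a real signal is determined up to sign by unsigned samples at twice its Nyquist rate \cite{thakur}. A factor of two also occurs in mean dimension theory \cite{gt}, where the measured function can be chosen freely. To our knowledge, no density theorem is available for the output of a state-space model with bandlimited parameters.

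This paper proves such a theorem for the stable rational plants of Section II, with one output and a multisine input. Let $\nu$ be the sum of the Nyquist--Landau rates of the parameters, and $\rho$ the lower density of a separated sampling pattern.
\begin{itemize}
\item If $\rho>2\nu$, then after an arbitrarily small perturbation of the instants, sampling preserves both identifiability and its Lipschitz stability. One perturbation serves all plants of all orders, all multisines and all parameter trajectories.
\item If $\rho>\nu$, the same holds for recovering one prescribed trajectory against all its competitors.
\item If $\rho<\nu$, no plant permits stable recovery of an interior trajectory. If $\rho<2\nu$, some plant that is stably identifiable from its continuous output is not so from the samples, whatever bounded input is used.
\end{itemize}

The proof has two main parts. First, the difference of two outputs cannot be exponentially small over too much of the past, unless it vanishes. Second, on an interval of length $T$, all such differences are described to exponential accuracy by polynomials in about $2\nu T$ variables. Together these facts show that a perturbed pattern is very unlikely to hide a nonzero difference. Several tools are borrowed. The counting of sign patterns is due to Warren \cite{warren}, and is used as in learning theory \cite{gj}. The use of the local lemma on all intervals at once follows \cite{ru}. The truncated sampling series is that of \cite{ht}. The lower bounds adapt Landau's dimension count and the splitting of the samples familiar from sign retrieval.

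Section II formulates the problem. Section III studies differences of outputs, and Section IV gives the sampling theorems. Section V treats their sharpness and their relation to constant-parameter identifiability. Section VI gives an example, and Section VII concludes. Proofs are collected in two appendices.

The following notation is used. $|\cdot|$ is the maximum norm of a vector, the induced norm of a matrix, or the measure of a set, while $\|g\|=\sup_{t\in\R}|g(t)|$. $\cB_S$ is the space of bounded continuous real functions whose distributional Fourier transform is supported in $S$. We write $\cB_\sigma=\cB_{[-\sigma,\sigma]}$ and $\cB=\bigcup_\sigma\cB_\sigma$. A multisine is a finite sum of sinusoids and a constant. $\sinc x=\sin x/x$. The letter $C$ without an argument denotes a constant that may change from line to line.

\section{Problem Formulation and Preliminaries}

Consider the descriptor system of \cite{zhou}, with a scalar output and a time-varying parameter vector,
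\begin{equation}\label{lft1}
E\dot x=A(\theta(t))x+B(\theta(t))u,\qquad y=C(\theta(t))x+D(\theta(t))u,
\end{equation}
in which, with $P(\theta)=\sum_{i=1}^{m_\theta}\theta_iP_i$,
\begin{equation}\label{lft2}
\begin{bmatrix}A(\theta)&B(\theta)\\ C(\theta)&D(\theta)\end{bmatrix}
=\begin{bmatrix}A_{xx}&B_{xu}\\ C_{yx}&D_{yu}\end{bmatrix}
+\begin{bmatrix}B_{xv}\\ D_{yv}\end{bmatrix}[I-P(\theta)D_{zv}]^{-1}P(\theta)\begin{bmatrix}C_{zx}&D_{zu}\end{bmatrix}.
\end{equation}
The parameters take values in a compact set $\bTh$. We call (\ref{lft1})--(\ref{lft2}) an \emph{LFT plant} if it is well-posed, regular and impulse-free at each point of $\bTh$. Its algebraic variables can then be eliminated. This leaves a special case of
\begin{equation}\label{plant}
\dot x=f(x,\theta(t),u(t)),\qquad y=h(x,\theta(t),u(t))\in\R,
\end{equation}
with rational $f$ and $h$. We work with (\ref{plant}), which also covers nonlinear plants. The input is a multisine,
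\begin{equation}\label{input}
u(t)=\operatorname{Re}\textstyle\sum_l\zeta_le^{j\omega_lt},
\end{equation}
with distinct $\omega_l\ge0$, and with $\zeta_l$ real if $\omega_l=0$.

For each $i$, let $S_i=-S_i$ be a finite union of compact intervals that contains $0$. Single points are allowed as intervals. The admissible trajectories and their total Nyquist--Landau rate are
\begin{equation}
\cT=\{\theta:\ \theta_i\in\cB_{S_i}\text{ for all }i,\ \theta(t)\in\bTh\text{ for all }t\},\qquad
\nu=\frac1{2\pi}\sum_{i=1}^{m_\theta}|S_i|.
\end{equation}
Constant parameters have $\nu=0$. If every parameter has bandwidth $\Omega$ rad/s, then $\nu=m_\theta\Omega/\pi$.

\begin{Assumption}\label{as1}
$f$ and $h$ are rational. Their denominators do not vanish on $\mathcal X\times\bTh\times\mathcal U$, where $\mathcal X$ and $\mathcal U$ are compact and $\mathcal U$ contains the values of $u$.
\end{Assumption}

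\begin{Assumption}\label{as2}
Each $\theta\in\cT$ has a steady-state solution $x_\theta:\R\to\mathcal X$ of (\ref{plant}). There is a constant $K$ such that $\|x_\theta-x_\vartheta\|\le K\|\theta-\vartheta\|$ for all $\theta,\vartheta\in\cT$, and the transition matrix of the variational equation along each $x_\theta$ satisfies
\begin{equation}\label{stab}
|\Phi(t,s)|\le Ke^{-(t-s)/K},\qquad t\ge s.
\end{equation}
\end{Assumption}

For an LFT plant, these assumptions amount to exponential stability, uniformly over $\cT$, and $x_\theta$ is the unique bounded solution. For a nonlinear plant, Assumption \ref{as2} holds if $\mathcal X$ is convex and forward invariant and $Qf_x+f_x^TQ\le-I$ on $\mathcal X\times\bTh\times\mathcal U$ for some $Q>0$; compare \cite{ppwn}.

A plant, an input (\ref{input}) and a class $\cT$ that satisfy both assumptions are called an \emph{experiment}. The output along $x_\theta$ is denoted by $y_\theta$.

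\begin{Definition}
An experiment is \emph{stably identifiable from} $\Lambda\subseteq\R$ if there is a constant $C$ such that
\begin{equation}\label{si}
\|\theta-\vartheta\|\le C\sup_{t\in\Lambda}|y_\theta(t)-y_\vartheta(t)|
\end{equation}
for all $\theta,\vartheta\in\cT$. It is so \emph{at} $\vartheta$ if (\ref{si}) holds for this $\vartheta$ and all $\theta\in\cT$.
\end{Definition}

Suppose that the measurement errors are bounded by $\bar n$. Then (\ref{si}) says that any trajectory that fits the data within $\bar n$ is within $2C\bar n$ of the true one. The case $\Lambda=\R$ corresponds to continuous measurement.

A set $\Lambda$ is \emph{separated} if its gaps have a positive infimum. Its lower density is
\[
\rho(\Lambda)=\liminf_{T\to\infty}\ \inf_{t\in\R}\frac{\#(\Lambda\cap[t,t+T])}{T}.
\]
Its upper density is defined in the same way with $\limsup$ and $\sup$. The next two lemmas list the known results that are needed.

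\begin{Lemma}\label{lemB}
(i) \cite{boas} $\cB$ is an algebra of entire functions and is closed under differentiation. If $g\in\cB_\sigma$, then $\|\dot g\|\le\sigma\|g\|$ and $|g(z)|\le\|g\|e^{\sigma|\operatorname{Im}z|}$. If $0\ne g\in\cB$, then $\int_\R|\log|g(t)||\,(1+t^2)^{-1}dt<\infty$.

(ii) \cite{beurling} Let $\Gamma$ be separated, with upper density less than $\sigma/\pi$. There is a constant $C_\Gamma$ such that every real function on $\Gamma$ bounded by $1$ is the restriction of some $g\in\cB_\sigma$ with $\|g\|\le C_\Gamma$.
\end{Lemma}

\begin{Lemma}\label{lemC}
(i) \cite{warren}, \cite[Theorem 6.2.1]{matousek} If $N\ge n\ge2$, then $N$ real polynomials of degree at most $d$ in $n$ variables have at most $(50dN/n)^n$ sign patterns in $\{-,0,+\}^N$.

(ii) \cite[Lemma 5.1.1]{as} Consider finitely many events $A_i$. Assume that each $A_i$ is mutually independent of the other events $A_l$ with $l\notin N(i)$. If there are $x_i\in[0,1)$ with $\Pr(A_i)\le x_i\prod_{l\in N(i)}(1-x_l)$ for all $i$, then with positive probability none of the events occurs.
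\end{Lemma}

\section{Structure of Output Differences}

For distinct $\theta,\vartheta\in\cT$, define the normalized output difference
\begin{equation}
\psi_{\theta,\vartheta}=(y_\theta-y_\vartheta)/\|\theta-\vartheta\|.
\end{equation}
These functions are again outputs of a stable rational system driven by bandlimited signals. The following definition records what is needed about them.

\begin{Definition}\label{deffam}
A \emph{family} $\cF$ is specified by real polynomials $F$ (vector valued), $G$ and $q$ in variables $(X,p,c)$, a fixed vector $c(t)$ with entries in $\cB$, positive numbers $\sigma_1,\dots,\sigma_m$, and a constant $K\ge1$. Its members are the functions $\psi$ on $\R$ given by
\begin{equation}\label{fam}
\dot X=(F/q)(X,p(t),c(t)),\qquad \psi=(G/q)(X,p(t),c(t)),
\end{equation}
where $p_i\in\cB_{\sigma_i}$, $\|p\|\le K$, $\|X\|\le K$, $q\ge1/K$ along the solution, and the variational equation along the solution satisfies (\ref{stab}). Its \emph{rate} is $\nu(\cF)=\sum_i\sigma_i/\pi$.
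\end{Definition}

Throughout the paper, $\cR$ is a fixed countable set of vector functions with entries in $\cB$. It may be empty.

\begin{Lemma}\label{lemcover}
There is a countable list of families, depending only on $\cR$, with the following properties for every experiment and every $\eta>0$.

(i) One family of rate less than $2\nu+\eta$ contains $\psi_{\theta,\vartheta}$ for all distinct $\theta,\vartheta\in\cT$.

(ii) If $\vartheta\in\cT$ is a multisine or belongs to $\cR$, then one family of rate less than $\nu+\eta$ contains $\psi_{\theta,\vartheta}$ for all $\theta\in\cT\setminus\{\vartheta\}$.
\end{Lemma}

The list can be countable because plant coefficients and input frequencies can be absorbed into signals of arbitrarily small bandwidth. This is why one sampling pattern can serve all experiments.

\begin{Lemma}\label{lemstrip}
For each family there are $a>0$, with $1/a$ an integer, and $M_0\ge3$, such that every member is holomorphic and bounded by $M_0$ on $|\operatorname{Im}z|<8a$. Every sequence of translates of members has a subsequence that converges locally uniformly in this strip to a member of some family.
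\end{Lemma}

A bounded holomorphic function on a strip can decay very rapidly along the real axis. Its distant samples would then say almost nothing. The next lemma excludes such decay towards the past.

\begin{Lemma}\label{lemqa}
Let $\psi\not\equiv0$ be a member of a family. There are an integer $r\ge1$, a time $t_1$ and a nonzero $g\in\cB$, such that
\[
\max_{0\le i<r}|\psi^{(i)}(t)|\ge|g(t)|\qquad\text{for almost every }t\le t_1.
\]
\end{Lemma}

The last lemma of this section shows that the rate of a family bounds its degrees of freedom per unit time.

\begin{Lemma}\label{lempoly}
Let $\cF$ be a family and $\eta>0$. There is $\gamma>0$ such that the following holds for all large integers $T$ and all intervals $I$ of length $T$. Put $n=\lfloor(\nu(\cF)+\eta)T\rfloor$. There are at most $(3KT^2)^n$ \emph{models}, each assigning to every $t\in I$ a real polynomial $Q_t$ of degree at most $T$ in $n$ variables. For each $\psi\in\cF$, some model and some $v\in\R^n$ satisfy
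\[
\sup_{t\in I}|\psi(t)-Q_t(v)|\le e^{-\gamma T}.
\]
\end{Lemma}

These four lemmas are proved in Appendix I.

\section{Sampling Theorems}

Fix a separated pattern $\Lambda_0=\{t_k^0\}$ of lower density $\rho>0$. Fix also any $\delta>0$ smaller than half the infimum of its gaps. The windows $W_k=[t_k^0-\delta,t_k^0+\delta]$ are disjoint. Any choice of instants $t_k\in W_k$ is separated and has lower density $\rho$.

\begin{Theorem}\label{thm1}
There are instants $t_k\in W_k$, depending only on $\Lambda_0$, $\delta$ and $\cR$, such that the following holds for every experiment.

(i) If $\rho>2\nu$, then for each $\varepsilon>0$ there are constants $C$ and $L$ such that
\begin{equation}\label{main}
|y_\theta(t)-y_\vartheta(t)|\le\varepsilon\|\theta-\vartheta\|+C\max_{t-L\le t_k\le t}|y_\theta(t_k)-y_\vartheta(t_k)|
\end{equation}
for all $t\in\R$ and all $\theta,\vartheta\in\cT$.

(ii) If $\rho>\nu$, and $\vartheta\in\cT$ is a multisine or belongs to $\cR$, then the same holds for this $\vartheta$ and all $\theta\in\cT$. The constants may depend on $\vartheta$.
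\end{Theorem}

No identifiability is assumed in this theorem. Its consequences for identification are as follows.

\begin{Corollary}\label{cor1}
Let $\Lambda=\{t_k\}$ be given by Theorem \ref{thm1}, and consider an experiment with $\rho>2\nu$.

(i) If $y_\theta=y_\vartheta$ on $\Lambda$, then $y_\theta=y_\vartheta$ on $\R$.

(ii) The experiment is stably identifiable from $\Lambda$ if and only if it is stably identifiable from $\R$.

(iii) Suppose that the plant is an LFT plant and the experiment is stably identifiable from $\R$. Then for each $\varepsilon>0$ there are $L,\bar n>0$ such that, for all $t$ and all $\theta,\vartheta\in\cT$,
\[
\max_{t-L\le t_k\le t}|y_\theta(t_k)-y_\vartheta(t_k)|\le\bar n\quad\Longrightarrow\quad|\theta(t)-\vartheta(t)|\le\varepsilon.
\]
If only $\rho>\nu$, then (i) and (ii) hold at each $\vartheta$ allowed in Theorem \ref{thm1}(ii).
\end{Corollary}

Part (iii) says that the current parameter value can be tracked from a finite window of sufficiently accurate past samples. It also covers an experiment that starts at a finite time, since the transient decays exponentially and can be counted as measurement error.

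Non-uniformity is essential in Theorem \ref{thm1}. However small $\tau$ is, the grid $\tau\Z$ sees nothing of $y=\theta u$ when $u=\sin(\pi t/\tau)$. If only uniqueness is wanted, ordinary random jitter is enough.

\begin{Theorem}\label{thm2}
Let the $t_k$ be independent and uniformly distributed in the $W_k$. With probability one, the following holds simultaneously for all experiments and all $\theta,\vartheta\in\cT$. Suppose that $\rho>2\nu$, or that $\rho>\nu$ and $\vartheta$ is a multisine or belongs to $\cR$. If $y_\theta(t_k)=y_\vartheta(t_k)$ for all $k$, then $y_\theta=y_\vartheta$.
\end{Theorem}

The distribution of the jitter does not depend on $\cR$. So one may take $\cR$ to consist of the unknown true trajectory, provided that this trajectory does not depend on the jitter.

Both theorems rest on one probability estimate. For a member $\psi$ of a family, with $a$ and $M_0$ as in Lemma \ref{lemstrip}, define its \emph{depth} at $s\in a\Z$ by
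\[
\Delta_\psi(s)=1+\log\frac{M_0}{\max_{|z-s|\le a}|\psi(z)|}\in[1,\infty].
\]
For a large integer $T$, put $\ell=\log\log T$ and $\varepsilon_T=\exp(-T/\ell^{1/2})$. Let $I$ be an interval of length $T$ with integer endpoints. Call $\psi$ \emph{thick} on $I$ if
\begin{equation}\label{thick}
\sum_{s\in a\Z\cap I}\Delta_\psi(s)<\frac{T^2}{\ell\log T}.
\end{equation}
Let $A(\cF,I)$ be the event that some $\psi\in\cF$ is thick on $I$, while $|\psi(t_k)|<\varepsilon_T$ for every window $W_k\subset I$.

\begin{Lemma}\label{lemprob}
Let the $t_k$ be as in Theorem \ref{thm2}, and let $\nu(\cF)<\rho$. Then $\Pr A(\cF,I)\le T^{-T}$ for all large $T$, uniformly in the position of $I$.
\end{Lemma}

The bound in (\ref{thick}) meets two needs. It is small enough for this lemma to hold. It is also large enough that, by Lemma \ref{lemqa}, every nonzero member is thick on arbitrarily long intervals. The proofs are given in Appendix I.

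\section{Sharpness and Identifiability Conditions}

The next theorem shows that both thresholds of Corollary \ref{cor1}(ii) are optimal.

\begin{Theorem}\label{thm3}
(i) Consider any experiment, and let $\vartheta\in\cT$ stay at a positive distance from the complement of $\bTh$. If $\rho(\Lambda)<\nu$, then the experiment is not stably identifiable from $\Lambda$ at $\vartheta$.

(ii) Let $\nu>0$, and let $\Lambda$ be separated with $\rho(\Lambda)<2\nu$. Take one parameter, with $\bTh=[-1,1]$ and $S_1=[-\pi\nu,\pi\nu]$. There is $\alpha>0$ such that the LFT plant
\begin{equation}\label{fold}
y=\big[(\theta/\alpha)+(\theta/\alpha)^4\big]u_1+(\theta/\alpha)^2u_2
\end{equation}
is stably identifiable from $\R$ under a multisine, but is not stably identifiable from $\Lambda$ under any bounded input.
\end{Theorem}

Corollary \ref{cor1} reduces the sampled problem to the continuous one. For slowly varying parameters, the latter reduces in turn to constant-parameter identifiability from TFM values, as studied in \cite{zhou}.

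\begin{Theorem}\label{thm4}
Let an LFT plant be stable for every constant $\theta\in\bTh$, with TFM $H(s,\theta)$. Assume that the map $\theta\mapsto(H(j\omega_l,\theta)\zeta_l)_l$ is injective on $\bTh$, and that its derivative is injective at each point of $\bTh$. Then there is $\Omega_0>0$ such that, whenever all $S_i\subseteq[-\Omega_0,\Omega_0]$, Assumptions \ref{as1} and \ref{as2} hold and the experiment is stably identifiable from $\R$.
\end{Theorem}

The number $\Omega_0$ does not depend on the sampling pattern. Both theorems are proved in Appendix I.

\section{An Example}

Consider the mass-damper-spring system of \cite{zhou}, now with three varying coefficients,
\begin{equation}\label{msd}
m(t)\ddot y+\mu(t)\dot y+k(t)y=100u,\qquad u=\cos\omega t+\cos2\omega t.
\end{equation}
Let $(m,\mu,k)$ range over a box around $(1,7,25)$ that is small enough to admit a common quadratic Lyapunov function. Let each coefficient have bandwidth $\Omega$, so that $\nu=3\Omega/\pi$. Appendix II shows that for \emph{every} $\Omega$, the experiment is stably identifiable from $\R$ once $\omega$ is large enough. Hence all three functions can be stably recovered from position samples at suitable instants of any density above $6\Omega/\pi$. This is impossible at any density below $3\Omega/\pi$.

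For $\Omega=0.01$ rad/s, a suitably perturbed grid with one sample every $50$ s is sufficient, while one sample every $105$ s is not. By comparison, the Nyquist frequency of the nominal plant reported in \cite{zhou} is about $1.86$ Hz.

\section{Conclusions}

For a stable rational plant with one output and a multisine input, the sampling rate needed to recover bandlimited parameters is governed by the parameters. The threshold is their total Nyquist--Landau rate for one prescribed trajectory. It is twice this rate for all trajectories of all plants at once. The order and the bandwidth of the plant, and the frequencies of the input, affect the constants but not these thresholds.

The critical densities $\rho=\nu$ and $\rho=2\nu$ are not treated. The constants come from compactness arguments and may be large. Further topics include explicit sampling patterns, efficient estimation algorithms, error bounds under random noise, and the sharing of samples among several outputs.

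\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix I. Proofs of the Technical Results}

\pf{Lemma \ref{lemcover}}
List all families in which the polynomials have integer coefficients, the $\sigma_i$ are rational and $K$ is an integer, and in which each entry of $c$ is $\cos\omega t$ or $\sin\omega t$ with rational $\omega$, or is an entry of an element of $\cR$. This list is countable.

Let $S$ be a symmetric finite union of compact intervals. Enlarge its components slightly and symmetrically to disjoint intervals with rational endpoints. Each component can be extracted by convolution with a Schwartz function, which is a bounded operation for $\|\cdot\|$. After demodulation, every $g\in\cB_S$ therefore has the form
\begin{equation}\label{base}
g=\textstyle\sum_ip_ic_i,\qquad p_i\in\cB_{\sigma_i},\quad\|p_i\|\le C\|g\|.
\end{equation}
Here the $c_i$ are sines and cosines of rational frequencies. The $c_i$, the rational $\sigma_i$ and $C$ do not depend on $g$. A central interval contributes one term, and a pair of opposite intervals contributes two. Hence $\sum_i\sigma_i/\pi$ can be made arbitrarily close to $|S|/2\pi$.

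Write $f$ and $h$ over a common denominator $q_0$ that is positive on $\mathcal X\times\bTh\times\mathcal U$. Put
\[
r=\|\theta-\vartheta\|,\quad\phi=(\theta-\vartheta)/r,\quad x=x_\vartheta,\quad z=(x_\theta-x_\vartheta)/r.
\]
Then $X=(x,z)$ is bounded uniformly in $\theta$ and $\vartheta$, and
\begin{equation}\label{pair}
\begin{aligned}
\dot x&=f(x,\vartheta,u),\\
\dot z&=[f(x+rz,\vartheta+r\phi,u)-f(x,\vartheta,u)]/r,\\
\psi_{\theta,\vartheta}&=[h(x+rz,\vartheta+r\phi,u)-h(x,\vartheta,u)]/r.
\end{aligned}
\end{equation}
Take $q=q_0(x+rz,\vartheta+r\phi,u)\,q_0(x,\vartheta,u)$, which has a uniform positive lower bound along these solutions. The numerators of the two brackets are divisible by $r$. So $q$, and the right-hand sides multiplied by $q$, are integer polynomials in $x,z,\vartheta,\phi,r,u$ and the coefficients of the plant. The variational equation of (\ref{pair}) is block triangular. Its diagonal blocks are those along $x_\vartheta$ and $x_\theta$, and its off-diagonal block is bounded. It therefore satisfies (\ref{stab}) with a larger $K$.

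Regard $r$ and the plant coefficients as constant signals $p_i$, and assign them very small bandwidths. Expand $\phi$, $\vartheta$ and $u$ by (\ref{base}). They contribute rates arbitrarily close to $\nu$, $\nu$ and $0$, respectively. This proves (i). If $\vartheta$ is a multisine, its contribution is arbitrarily small. If $\vartheta\in\cR$, include it in $c$. This proves (ii).
\epf

\pf{Lemma \ref{lemstrip}}
The functions $F/q$ and $G/q$ are holomorphic and uniformly bounded on a complex neighbourhood of fixed radius of each point $(X(t),p(t),c(t))$. By Lemma \ref{lemB}(i), $p$ and $c$ have uniformly bounded derivatives on $|\operatorname{Im}z|\le1$. Cauchy's existence theorem thus extends $X$ and $\psi$ to a strip of fixed width, with a fixed bound.

By Montel's theorem, translates of $(X,p,c,\psi)$ converge along a subsequence. The differential equation, the bandwidths and all inequalities of Definition \ref{deffam} pass to the limit. Only the vector $c$ may change.
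\epf

\medskip
The next two proofs use a standard perturbation estimate. For each family there are $\epsilon_0,C>0$ with the following property. Take a member $\psi$, with its $X$ and $p$. Let $\xi$ be a complex vector with $|\xi-X(t_0)|\le\epsilon_0$. Let $\tilde p$ be a continuous complex function with $|\tilde p-p|\le\epsilon_0$ on an interval starting at $t_0$. Then the solution $\tilde X$ of (\ref{fam}) driven by $\tilde p$, with $\tilde X(t_0)=\xi$, exists on that interval. Along it $|q|\ge1/(2K)$, and its output satisfies
\begin{equation}\label{pert}
|\tilde\psi(t)-\psi(t)|\le Ce^{-(t-t_0)/(2K)}|\xi-X(t_0)|+C\sup|\tilde p-p|.
\end{equation}
Indeed, $\tilde X-X$ obeys the variational equation with a forcing term of size $O(|\tilde X-X|^2+|\tilde p-p|)$. The estimate follows from (\ref{stab}), variation of constants and Gronwall's inequality.

\pf{Lemma \ref{lemqa}}
\emph{Step 1: finitely many derivatives suffice.} Substitute $p(t)$ and $c(t)$, so that $F$, $G$ and $q$ become polynomials in $X$ with coefficients in the integral domain $\cB$. Define
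\[
G_0=G/q,\qquad G_{i+1}=\partial_tG_i+(\partial_XG_i)F/q.
\]
These belong to $\cB[X][1/q]$. Along any solution, $G_i$ is the $i$-th derivative of the output. If $\cB$ is replaced by its field of fractions, this ring becomes Noetherian. After clearing denominators we obtain, for some $r\ge1$,
\begin{equation}\label{noeth}
g_0G_r=\textstyle\sum_{i<r}U_iG_i,\qquad0\ne g_0\in\cB,\quad U_i\in\cB[X][1/q].
\end{equation}

\emph{Step 2: in the distant past, no nearby state has zero output.} Suppose that $g_0(t_0)\ne0$, and that $G_0,\dots,G_{r-1}$ vanish at $(\xi,t_0)$ for a real $\xi$ with $|\xi-X(t_0)|<\epsilon_0$. Let $\tilde\psi$ be the output of the solution through this point. By (\ref{noeth}), it satisfies a regular homogeneous linear differential equation of order $r$ near $t_0$, with zero initial data. So it vanishes near $t_0$, and by analyticity for all $t\ge t_0$. Then (\ref{pert}) gives
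\[
|\psi(t)|\le Ce^{-(t-t_0)/(2K)},\qquad t\ge t_0.
\]
Fix a time at which $\psi\ne0$. The last inequality fails at this time for all $t_0\le t_1$, if $t_1$ is chosen sufficiently negative. Hence no such $\xi$ exists when $t_0\le t_1$ and $g_0(t_0)\ne0$.

\emph{Step 3: a lower bound that does not involve the state.} Write each $G_i$, $i<r$, as a polynomial $N_i$ divided by a power of $q$. Let $w(t)$ collect the coefficients of $q,N_0,\dots,N_{r-1}$. Its entries belong to $\cB$. For an arbitrary real value $w$ of this vector, let $Y(w)$ be the set of real $x$ such that $|x|\le K$, $q(x;w)\ge1/K$, and the $N_i(\cdot\,;w)$ have no common real zero at distance less than $\epsilon_0$ from $x$. This set is compact and contains no common zero. Thus
\[
\lambda(w)=\min\Big\{1,\ \min_{x\in Y(w)}\max_{i<r}|G_i(x;w)|\Big\}
\]
is positive for every $w$, where $\lambda(w)=1$ if $Y(w)$ is empty. By Step 2, $X(t)\in Y(w(t))$ for almost every $t\le t_1$. At these times,
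\begin{equation}\label{lam}
\max_{i<r}|\psi^{(i)}(t)|\ge\lambda(w(t)).
\end{equation}

\emph{Step 4: comparison with a bandlimited function.} By the Tarski--Seidenberg theorem \cite{bcr}, the graph of $\lambda$ is described by the signs of finitely many polynomials $V_l(w,z)$. For each $w$, some $V_l(w,\cdot)$ is a nonzero polynomial that vanishes at $\lambda(w)$. Otherwise all signs would be constant for $z$ near $\lambda(w)$, and the graph would contain a vertical segment.

Discard those $l$ for which $V_l(w(t),z)$ is the zero element of $\cB[z]$. For each remaining $l$, let $g_l\in\cB$ be its nonzero coefficient of lowest degree in $z$. At each time $t$, some remaining $l$ satisfies $V_l(w(t),\lambda(w(t)))=0$. Divide this equation by the lowest power of $\lambda$. Since all coefficients are bounded and $0<\lambda\le1$, we get $|g_l(t)|\le C\lambda(w(t))$. Therefore $|\prod_lg_l(t)|\le C\lambda(w(t))$ for all $t$. By (\ref{lam}), a small multiple of $\prod_lg_l$ is the required $g$.
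\epf

\pf{Lemma \ref{lempoly}}
Fix a small $\beta>0$. Put $\tau_i=\pi/(\sigma_i+\beta)$ and $N=\lfloor\beta^2T/e\rfloor$. For fixed $t$, the function $s\mapsto p_i(s)\sinc^N(\beta(t-s)/N)$ is square integrable and has bandwidth at most $\sigma_i+\beta$. Its Shannon series at $s=t$ reads
\[
p_i(t)=\sum_{l\in\Z}p_i(l\tau_i)\,\sinc^N\!\Big(\frac{\beta(t-l\tau_i)}N\Big)\sinc\Big(\frac{\pi(t-l\tau_i)}{\tau_i}\Big).
\]
Keep only the terms with $l\tau_i$ within $\beta T$ of $I$. For $t\in I$, an omitted term is at most $Ke^{-N}(\beta T/|t-l\tau_i|)^N$. So the total error is at most $CTe^{-N}$.

Let $v$ collect the retained samples of all the $p_i$ and the value of $X$ at the left endpoint of $I$. It has at most $(1+2\beta)T\sum_i(\sigma_i+\beta)/\pi+C$ entries. This is at most $n$ if $\beta$ is small and $T$ is large. Pad $v$ with zeros, so that $v\in[-K,K]^n$. The truncated series define a signal $\tilde p(v)$ that is linear in $v$ and satisfies $\|\tilde p(v)\|\le n|v|$. Let $\tilde\psi(t,v)$ be the output of (\ref{fam}) on $I$, driven by $\tilde p(v)$ from the initial state recorded in $v$. If $v$ is the vector of a member $\psi$, then (\ref{pert}) gives
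\[
|\tilde\psi(t,v)-\psi(t)|\le CTe^{-N},\qquad t\in I.
\]

Cover $[-K,K]^n$ by at most $(3KT^2)^n$ cubes of side $T^{-2}$. In each cube that contains the vector of a member, choose one such vector $v^*$. For complex $v$ with $|v-v^*|\le3T^{-2}$, the driving signal and the initial state are within $O(1/T)$ of those of this member. By (\ref{pert}), $\tilde\psi(t,\cdot)$ is holomorphic on this polydisc and is bounded there by a constant.

Let $Q_t$ be its Taylor polynomial of total degree $T$ at $v^*$. Cauchy's estimate on complex lines through $v^*$ gives $|\tilde\psi(t,v)-Q_t(v)|\le C3^{-T}$ for $|v-v^*|\le T^{-2}$. Adding the two errors proves the lemma.
\epf

\pf{Lemma \ref{lemprob}}
Put $\eta=(\rho-\nu(\cF))/4$ and $M=T^b$, where $b$ is a fixed integer greater than $(5\rho+1)/\eta$. Constants below may depend on $\cF$, $\Lambda_0$ and $\delta$, but not on $T$ or $I$.

\emph{Step 1: small values lie close to zeros.} Let $s\in a\Z$ and $\Delta=\Delta_\psi(s)<\infty$. Let $z_0$ maximize $|\psi|$ on $|z-s|\le a$, and put $\varphi(z)=\psi(z_0+6az)/M_0$. Then $|\varphi|\le1$ on the unit disc and $|\varphi(0)|\ge e^{-\Delta}$. The segment $[s-a,s+a]$ corresponds to points with $|z|\le1/3$.

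By Jensen's formula, $\varphi$ has at most $\Delta/\log(3/2)\le3\Delta$ zeros in $|z|\le2/3$. Divide $\varphi$ by their Blaschke product. The quotient is bounded by $1$, has no zeros in $|z|\le2/3$, and has modulus at least $e^{-\Delta}$ at $0$. By Harnack's inequality, its modulus is at least $e^{-3\Delta}$ on $|z|\le1/3$. Let $d(z)$ be the minimum of $1$ and the distances from $z$ to these zeros. Each Blaschke factor has modulus at least $d(z)/2$. Hence
\begin{equation}\label{cartan}
|\varphi(z)|\ge\big(d(z)/(2e)\big)^{3\Delta},\qquad|z|\le1/3.
\end{equation}

Now let $\psi$ be thick on $I$. Call $s\in a\Z\cap I$ \emph{deep} if $\Delta_\psi(s)\ge T/(\ell^{3/4}\log T)$. By (\ref{thick}), at most $T/\ell^{1/4}$ points are deep. Call a window $W_k\subset I$ \emph{good} if it meets no segment $[s-a,s+a]$ with $s$ deep. Each segment meets a bounded number of windows. So there are at least $(\rho-2\eta)T$ good windows when $T$ is large.

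A good window is covered by a bounded number of segments whose centres are not deep. At such a centre, $\varepsilon_T^{1/(3\Delta)}\le T^{-\ell^{1/4}/3}$. Recall that $M_0\ge3$. By (\ref{cartan}), the points of a good window at which $|\psi|\le3\varepsilon_T$ are covered by at most $CT$ intervals of length $CT^{-\ell^{1/4}/3}$. For large $T$, this length is less than $2\delta/M$.

\emph{Step 2: counting.} Write
\[
t_k=t_k^0-\delta+2\delta(J_k+\xi_k)/M,
\]
where the $J_k$ are uniform on $\{0,\dots,M-1\}$, the $\xi_k$ are uniform on $[0,1)$, and all are independent. Condition on the $\xi_k$. Then each $t_k$ is uniform on a grid of $M$ points with spacing $2\delta/M$. The windows in $I$ contain at most $TM/(2\delta)$ grid points in all.

Apply Lemma \ref{lempoly}, and take $T$ so large that $e^{-\gamma T}\le\varepsilon_T$. For each thick $\psi$, choose a model and a vector $v$ that approximate it. \emph{Mark} the grid points $t$ at which $Q_t(v)^2-4\varepsilon_T^2\le0$. By Lemma \ref{lemC}(i), the number of different marked sets, over all models, is at most
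\[
(3KT^2)^n(CT^2M)^n\le(CT^4M)^{(\nu(\cF)+\eta)T}.
\]
Every grid point with $|\psi|<\varepsilon_T$ is marked. Every marked point has $|\psi|\le3\varepsilon_T$, so by Step 1 a good window contains at most $CT$ of them. Thus the conditional probability that all the $t_k$ with $W_k\subset I$ lie in one given marked set is at most $(CT/M)^{(\rho-2\eta)T}$.

Note that $(\rho-2\eta)-(\nu(\cF)+\eta)=\eta$. A union bound shows that the conditional probability of $A(\cF,I)$ is at most $(CT^{5\rho}M^{-\eta})^T$. By the choice of $b$, this is at most $T^{-T}$ for large $T$. The bound does not depend on the $\xi_k$.
\epf

\pf{Theorems \ref{thm1} and \ref{thm2}}
Let $\cF_1,\cF_2,\dots$ be the families of Lemma \ref{lemcover} whose rate is less than $\rho$. In this proof, $T$ is always a power of two.

\emph{Step 1: thick intervals exist.} Let $\psi\not\equiv0$ be a member of $\cF_i$, or a limit of translates of members. Its depth is defined with the constants $a$ and $M_0$ of $\cF_i$. By Lemmas \ref{lemstrip} and \ref{lemqa} and Cauchy's estimates, there is a nonzero $g\in\cB$ such that, for all sufficiently negative $s$,
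\[
\Delta_\psi(s)\le C+\frac1a\int_{s-a/2}^{s+a/2}|\log|g(t)||\,dt.
\]
By Lemma \ref{lemB}(i), the series $\sum_{s\in a\Z,\,s<0}\Delta_\psi(s)/(1+s^2)$ converges. An interval $[-2T,-T]$ on which $\psi$ is not thick contributes at least $1/(5\ell\log T)$ to this series. The sum of these numbers over $T=2^l$ diverges, like $\sum_l1/(l\log l)$. So $\psi$ is thick on $[-2T,-T]$ for infinitely many $T$.

\emph{Step 2: random jitter.} By Lemma \ref{lemprob} and the Borel--Cantelli lemma, with probability one, for each $i$ only finitely many of the events $A(\cF_i,[-2T,-T])$ occur. By Step 1, no nonzero member of any $\cF_i$ then vanishes at all the $t_k$. Together with Lemma \ref{lemcover}, this proves Theorem \ref{thm2}.

\emph{Step 3: one pattern for all intervals.} Choose $T_1<T_2<\cdots$ such that the bound of Lemma \ref{lemprob} holds for $\cF_i$ whenever $T\ge T_i$. For an interval $I$ of length $T\ge T_1$ with integer endpoints, let $A_I$ be the union of the $A(\cF_i,I)$ with $T_i\le T$. Then $\Pr A_I\le T^{1-T}$. The event $A_I$ depends only on the $t_k$ with $W_k\subset I$. So it is mutually independent of the events $A_{I'}$ with $I'\cap I=\emptyset$.

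At most $T+T'+1$ intervals of length $T'$ meet $I$. Put $x_I=2^{-T}$. If $T_1$ is large, then
\[
x_I\prod_{I'\cap I\ne\emptyset}(1-x_{I'})\ge2^{-T}\exp\Big(-2\sum_{T'\ge T_1}(T+T'+1)2^{-T'}\Big)\ge(2e)^{-T}\ge T^{1-T}.
\]
By Lemma \ref{lemC}(ii), any finite collection of the $A_I$ can be avoided. Each $A_I$ is an open subset of the compact space $\prod_kW_k$. Hence some choice of the $t_k$ avoids all of them. Fix this choice.

\emph{Step 4: uniform constants.} Fix $i$ and $\varepsilon>0$. We claim that there is $L$ such that, for all $\psi\in\cF_i$ and all $t$,
\begin{equation}\label{claim}
|\psi(t)|\ge\varepsilon\quad\Longrightarrow\quad|\psi(t_k)|\ge1/L\ \text{ for some }t_k\in[t-L,t].
\end{equation}
Otherwise there are $\psi_n\in\cF_i$ and times $s_n$ such that $|\psi_n(s_n)|\ge\varepsilon$, while $|\psi_n(t_k)|<1/n$ for all $t_k\in[s_n-n,s_n]$. Put $\tau_n=\lfloor s_n\rfloor$. By Lemma \ref{lemstrip}, a subsequence of $\psi_n(\cdot+\tau_n)$ converges to some $\psi$, and $\psi\not\equiv0$. By Step 1, $\psi$ is thick on $[-2T,-T]$ for some $T\ge T_i$.

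Condition (\ref{thick}) is a strict inequality involving finitely many depths. Each of these depths is continuous under the convergence above, and integer shifts preserve $a\Z$. So $\psi_n$ is thick on $I_n=[\tau_n-2T,\tau_n-T]$ for large $n$ in the subsequence. Since $A_{I_n}$ does not occur, some $t_k\in I_n$ has $|\psi_n(t_k)|\ge\varepsilon_T$. This is a contradiction for large $n$, which proves (\ref{claim}).

Since $|\psi|\le M_0$, it follows that
\[
|\psi(t)|\le\varepsilon+M_0L\max_{t-L\le t_k\le t}|\psi(t_k)|.
\]
Apply this to $\psi_{\theta,\vartheta}$, using Lemma \ref{lemcover}, and multiply by $\|\theta-\vartheta\|$. This proves Theorem \ref{thm1}.
\epf

\pf{Corollary \ref{cor1}}
For (i), let $\varepsilon\to0$ in (\ref{main}). For (ii), suppose that $\|\theta-\vartheta\|\le\kappa\|y_\theta-y_\vartheta\|$. Take $\varepsilon=1/(2\kappa)$ in (\ref{main}), take the supremum over $t$, and absorb the first term. The converse is immediate. The same arguments apply at a fixed $\vartheta$.

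Suppose that (iii) fails. Then there are $\theta_n,\vartheta_n$ and $s_n$ with $|\theta_n(s_n)-\vartheta_n(s_n)|>\varepsilon$, whose samples differ by at most $1/n$ on $[s_n-n,s_n]$. Translate time by $s_n$ and pass to a subsequence. The parameters converge locally uniformly to distinct $\theta,\vartheta\in\cT$, and the inputs converge uniformly to a multisine $u_\infty$. By (\ref{stab}), the outputs converge pointwise to those of $\theta$ and $\vartheta$ under $u_\infty$. By (\ref{main}), these two limits agree for $t\le0$. By analyticity they agree everywhere.

On the other hand, $\cT$ is translation invariant, and the output of an LFT plant is a bounded linear function of its input. So (\ref{si}) with $\Lambda=\R$ holds with one constant for all translates of $u$, and hence for $u_\infty$. This forces $\theta=\vartheta$, a contradiction.
\epf

\pf{Theorem \ref{thm3}}
We first prove a linear statement. Let $\cL$ be a linear map from $\prod_i\cB_{S_i}$ to real functions, with
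\begin{equation}\label{loc}
|\cL\phi(t)|\le C\sup_{s\le t}e^{-(t-s)/(2K)}|\phi(s)|.
\end{equation}
If $\rho(\Gamma)<\nu$, we claim that
\begin{equation}\label{landau}
\inf_{\phi\ne0}\ \sup_{t\in\Gamma}|\cL\phi(t)|/\|\phi\|=0.
\end{equation}

Choose $\nu'$ with $\rho(\Gamma)<\nu'<\nu$. There are intervals $I$ of arbitrarily large length $T$ that contain at most $\nu'T$ points of $\Gamma$. Consider a component $[\omega-\sigma,\omega+\sigma]$ of $S_i$, with $\omega\ge0$ and $\sigma>0$. Choose $\tau$ slightly larger than $\pi/\sigma$. Choose a Schwartz function $\chi\in\cB_\sigma$ with $\chi(0)=1$ that vanishes at the other points of $\tau\Z$. One can take $\sinc(\pi t/\tau)$ times a Schwartz function of small bandwidth. In the $i$-th coordinate, take the functions
\[
\chi(t-l\tau)\cos\omega t\quad\text{and, if }\omega>0,\quad\chi(t-l\tau)\sin\omega t,
\]
for all $l\tau\in I$ at distance at least $\sqrt T$ from the ends of $I$.

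Over all components and coordinates, there are more than $\nu'T$ such functions, provided that each $\tau$ is close enough to $\pi/\sigma$ and $T$ is large. Hence some combination $\phi$, whose largest coefficient has modulus $1$, satisfies $\cL\phi=0$ on $\Gamma\cap I$. Each coefficient can be recovered by filtering out one component, demodulating and evaluating at $l\tau$. So $\|\phi\|$ has a positive lower bound that is independent of $I$. Outside $I$, the decay of $\chi$ and (\ref{loc}) give $|\cL\phi|\le CT^{-1/2}$. This proves (\ref{landau}).

(i) For fixed $\phi\in\prod_i\cB_{S_i}$ and small $r$, the trajectory $\vartheta+r\phi$ belongs to $\cT$. By Assumption \ref{as2}, $\|x_{\vartheta+r\phi}-x_\vartheta\|=O(r)$. Taylor expansion and (\ref{stab}) then give
\[
\|y_{\vartheta+r\phi}-y_\vartheta-r\cL\phi\|=O(r^2),\qquad
\cL\phi(t)=h_\theta(t)\phi(t)+h_x(t)\int_{-\infty}^t\Phi(t,s)f_\theta(s)\phi(s)\,ds,
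\]
where the partial derivatives are evaluated along $x_\vartheta$. This map satisfies (\ref{loc}). Letting $r\to0$ in (\ref{si}) contradicts (\ref{landau}) with $\Gamma=\Lambda$.

(ii) Put $\Omega=\pi\nu$ and $\xi=\theta/\alpha$. Take $u_1=1$ and $u_2=\cos7\Omega t$. The two terms of (\ref{fold}) have spectra in $[-4\Omega,4\Omega]$ and $\pm[5\Omega,9\Omega]$. So $\xi+\xi^4$ and $\xi^2$ are bounded linear functions of $y$. The identity $\xi=(\xi+\xi^4)-(\xi^2)^2$ gives stable identifiability from $\R$, for every $\alpha$.

Next, we choose $\Lambda_1\subseteq\Lambda$, of upper density less than $\nu$, with $\rho(\Lambda\setminus\Lambda_1)<\nu$. If $\rho(\Lambda)<\nu$, take $\Lambda_1=\emptyset$. Otherwise choose $\nu'$ with $\rho(\Lambda)-\nu<\nu'<\nu$. For large $R$, every interval $[lR,(l+1)R)$ contains at least $\lfloor\nu'R\rfloor$ points of $\Lambda$. Select exactly this many from each. Then $\rho(\Lambda\setminus\Lambda_1)=\rho(\Lambda)-\lfloor\nu'R\rfloor/R$, which is less than $\nu$ for large $R$.

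Let $C_{\Lambda_1}\ge1$ be the constant of Lemma \ref{lemB}(ii) with $\sigma=\Omega$, and put $\alpha=1/(2C_{\Lambda_1})$. Now let $u$ be any bounded input. The derivative of (\ref{fold}) with respect to $\xi$ at time $t$ is
\[
g_t(\xi)=(1+4\xi^3)u_1(t)+2\xi u_2(t).
\]
Since $g_t(-1)=-2g_t(1/2)$, it has a zero $\xi_t\in[-1,1/2]$. By Lemma \ref{lemB}(ii), there is $\vartheta\in\cB_\Omega$ with $\|\vartheta\|\le1/2$ and $\vartheta(t)=\alpha\xi_t$ on $\Lambda_1$. The linearization $\cL$ at this $\vartheta$ satisfies (\ref{loc}), and $\cL\phi$ vanishes on $\Lambda_1$ for every $\phi$. Apply (\ref{landau}) with $\Gamma=\Lambda\setminus\Lambda_1$, and conclude as in (i).
\epf

\pf{Theorem \ref{thm4}}
It suffices to treat $S_i=[-\Omega,\Omega]$ for all $i$. Then $\|\dot\theta\|\le C\Omega$ on $\cT$. A linear system whose matrix ranges over a compact set of Hurwitz matrices, and has a sufficiently small derivative, is exponentially stable with uniform constants \cite{desoer}. So both assumptions hold, with one $K$, for all small $\Omega$.

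Suppose that stable identifiability fails along a sequence $\Omega_n\to0$. Then there are pairs with $\|\psi_{\theta_n,\vartheta_n}\|\to0$. Use the notation of (\ref{pair}), and translate time so that $|\phi_n(0)|\ge1/2$. Along a subsequence, $r_n\to r\ge0$, and the translated inputs converge to (\ref{input}) with each $\zeta_l$ multiplied by a number of modulus one. Moreover, $\vartheta_n$ and $\phi_n$ converge locally uniformly to constants $\vartheta$ and $\phi\ne0$, with $\vartheta$ and $\vartheta+r\phi$ in $\bTh$.

The limit of (\ref{pair}) is a stable time-invariant system whose steady-state output is zero. If $r>0$, this means that $[H(j\omega_l,\vartheta+r\phi)-H(j\omega_l,\vartheta)]\zeta_l=0$ for all $l$. If $r=0$, it means that the derivative of each $H(j\omega_l,\cdot)\zeta_l$ at $\vartheta$ vanishes in the direction $\phi$. Both cases contradict the hypothesis.
\epf

\section*{Appendix II. The Mass-Damper-Spring Case}

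Let $\theta$ and $\vartheta$ be two distinct trajectories of $(m,\mu,k)$. Put $\phi=(\theta-\vartheta)/\|\theta-\vartheta\|$, $y=y_\vartheta$ and $\psi=\psi_{\theta,\vartheta}$. Subtracting the two copies of (\ref{msd}) gives
\begin{equation}\label{ex1}
\theta_1\ddot\psi+\theta_2\dot\psi+\theta_3\psi=-(\phi_1\ddot y+\phi_2\dot y+\phi_3y).
\end{equation}
For fixed $\omega$, Lemma \ref{lemstrip} shows that $\|\psi\|\to0$ implies $\|\dot\psi\|+\|\ddot\psi\|\to0$. So it suffices to find a uniform positive lower bound for the norm of the right-hand side of (\ref{ex1}).

For the input $e^{j\omega t}$, substitute $e^{j\omega t}\sum_{i=2}^4a_i(t)(j\omega)^{-i}$ into (\ref{msd}). Take $a_2=100/\vartheta_1$, and choose $a_3$ and $a_4$ to cancel the terms of orders $\omega^{-1}$ and $\omega^{-2}$. The residual is $O(\omega^{-3})$, uniformly over $\cT$, because each derivative of $\vartheta$ is uniformly bounded. By stability, the errors in $y$, $\dot y$ and $\ddot y$ are $O(\omega^{-3})$. The same applies at frequency $2\omega$. With $U(s)=-\cos s-\frac14\cos2s$, we get
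\[
\omega^{2-i}y^{(i)}(t)=\frac{100}{\vartheta_1(t)}U^{(i)}(\omega t)+O(1/\omega),\qquad i=0,1,2.
\]
Put $\chi=(\phi_1,\phi_2/\omega,\phi_3/\omega^2)$. Then
\[
\phi_1\ddot y+\phi_2\dot y+\phi_3y=\frac{100}{\vartheta_1}\big[\chi_1U''(\omega t)+\chi_2U'(\omega t)+\chi_3U(\omega t)\big]+O(\|\chi\|/\omega).
\]
Consider an interval of length $2\pi/\omega$ that starts at a point where $|\chi|\ge\|\chi\|/2$. On this interval $\chi$ changes by at most $2\pi\Omega\|\chi\|/\omega$. The functions $U$, $U'$ and $U''$ are linearly independent, since no nonzero polynomial of degree at most two vanishes at $\pm j$ and $\pm2j$. Hence, for large $\omega$, the last expression has norm at least $\|\chi\|/C\ge1/(C\omega^2)$. This is the required bound.

\end{document}
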